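\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\usat}[1]{\textsc{Unique-}$#1$\textsc{-Sat}}
\newcommand{\fplan}[1]{\textsc{Factored-}$#1$\textsc{-Planning}}
\newcommand{\gplan}{\textsc{Gap-2-Planning}}

\title{Computational Hardness of Dynamic Programming\\ with a Perfect Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate dynamic programming solves a large, fully known Markov decision process by looking for its optimal value function $V^*$ in the span of a few basis functions. The best case for this approach is a \emph{perfect} basis, whose span contains $V^*$ exactly. Even then, the known methods for discounted problems take time exponential in a treewidth parameter, or need extra help such as samples from an optimal policy. It has been open whether a perfect basis alone is enough. Lower bounds for reinforcement learning do not answer this, because they hide the solution in unknown rewards. Indeed, with a known factored model and a finite horizon, the problem is solvable in polynomial time.

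We show that under discounting a perfect basis is not enough. Unless NP=RP, there is no polynomial time planner for deterministic factored MDPs in which $V^*$ is a sum of functions of three variables. Under the randomized Strong Exponential Time Hypothesis, no planner runs in time $|\Scal|^{1-\eta}$ on all such MDPs of bounded locality, so tabular value iteration is essentially optimal. For MDPs given by circuits, hardness holds with two actions and a constant action gap, and exhaustive search is optimal up to the constant in the exponent. We also prove an unconditional exponential query lower bound without noise. Our reduction takes the \textsc{Unique-Sat} search game of Kane, Liu, Lovett and Mahajan and replaces its hidden terminal reward by a discounted copy of the game itself.
\end{abstract}

\section{Introduction}
Many control problems have a short description and exponentially many states. A standard response, going back to \citet{bellman63} and \citet{schweitzer85}, is to write the value function as a linear combination of a few basis functions and to compute only the coefficients. The approach is especially natural for \emph{factored} MDPs \citep{boutilier95}. There the state is a list of variables, the dynamics and rewards are given by small tables, and each basis function reads a few variables \citep{koller99,guestrin03}. No learning is involved, since the model is the input. The method can fail because the basis is poor, or because good coefficients are hard to find. To isolate the second difficulty we ask: \emph{if the model is known and the basis represents $V^*$ exactly, can we plan in polynomial time?}

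For discounted problems, the known algorithms all need something more. The approximate linear program returns $V^*$ when the basis is perfect \citep{defarias03}, but it has a constraint for every state and action. In factored MDPs these constraints can be handled by variable elimination \citep{guestrin03}, in time exponential in the induced width of a graph built from the model and the basis. Sampling the constraints works if the sampling distribution is derived from an optimal policy \citep{defarias04}. Other relaxations need a small set of states whose features cover those of all other states \citep{lakshmi18,shariff20}.

The known lower bounds do not show that such conditions are necessary. Planning in general factored MDPs is intractable \citep{littman97}, but their value functions need not have any compact form \citep{allender02}. Minimizing the Bellman residual over a given span is NP-hard \citep{petrik11}, but this concerns imperfect bases. For a perfect basis, lower bounds are known in reinforcement learning, both statistical \citep{weisz21,wang21,weisz22} and computational \citep{kane22,kane23}. These rely on rewards that depend on a hidden solution and that the learner observes too rarely to use. A planner that is given the model can simply read them. This is not an artifact of the proofs. With a finite horizon, a perfect basis does give polynomial time planning, for deterministic systems \citep{wen13} and for factored MDPs of any width (Appendix~\ref{app:finite}). To our knowledge, the discounted problem with a known model has remained open.

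\subsection{Our Contributions}
We answer the question in the negative. We begin with the definitions needed to state the results.

\paragraph{Discounted MDPs.} An MDP has finite state and action sets $\Scal$ and $\Acal$, transitions $P$, rewards $R(s,a)\in[0,1]$, a start state $s_0$ and a discount factor $\gamma<1$. Its \emph{effective horizon} is $H=1/(1-\gamma)$. A policy $\pi$ has value $V^\pi(s)=\E[\sum_{\tau\ge0}\gamma^\tau R(S_\tau,A_\tau)\mid S_0=s]$. When transitions are deterministic, the optimal value functions are the unique solution of the Bellman equations
\[
Q^*(s,a)=R(s,a)+\gamma V^*(P(s,a)),\qquad V^*(s)=\max_a Q^*(s,a).
\]
The MDP has \emph{gap} $\Delta$ if every nonzero value of $V^*(s)-Q^*(s,a)$ is at least $\Delta$. We call $V^*$ \emph{linear} in features $\psi\colon\Scal\to\R^d$ if $V^*(s)=\langle\theta,\psi(s)\rangle$ for some $\theta$ and all $s$, and similarly for $Q^*$.

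Following \citet{kearns02}, a \emph{planner} is a randomized algorithm that is called at each step with the current state and returns an action. We let it keep memory between calls, and we measure its cost per call. It is \emph{$\varepsilon$-good} if the resulting policy satisfies $V^\pi(s_0)\ge V^*(s_0)-\varepsilon H$. A planner need not compute $\theta$ or use the basis at all.

\paragraph{Computational Problems.} In a \emph{$k$-local factored MDP}, $\Scal$ is the full product of the domains of some finite variables. For each action, the next values of the variables are conditionally independent, and each is specified by a table indexed by at most $k$ current variables. The reward of each action is a sum of tables, each indexed by at most $k$ variables.

\begin{center}
\begin{tabular}{@{}p{0.1\linewidth}p{0.78\linewidth}@{}}
\toprule
\multicolumn{2}{@{}l}{\textbf{Complexity problem}\quad \fplan{k}}\\[3pt]
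\textit{Input:} & a $k$-local factored MDP and an accuracy $\varepsilon$.\\
\textit{Promise:} & on all of $\Scal$, $V^*$ is a sum of functions of at most three variables each.\\
\textit{Goal:} & act as an $\varepsilon$-good planner.\\
\bottomrule
\end{tabular}
\end{center}

The promise says that an explicit basis of polynomial size is perfect, namely the indicators of assignments to triples of variables. The \emph{size} $n$ of an instance is its bit length plus $H+1/\varepsilon$. Thus polynomial time allows a polynomial dependence on the effective horizon and on the accuracy.

We reduce from \usat{k}, which asks whether a $k$-CNF formula on $v$ variables is satisfiable, given that it has at most one solution. The randomized Exponential Time Hypothesis (rETH) says that for some $c>0$, no randomized algorithm decides $3$-\textsc{Sat} in time $2^{cv}$. The strong version (rSETH) says that for every $\eta>0$ there is a $k$ for which none decides $k$-\textsc{Sat} in time $2^{(1-\eta)v}$.

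\subsubsection{No polynomial time planner for factored MDPs}

\begin{theorem}\label{thm:main}
Unless \textup{NP=RP}, no planner solves \fplan{4} in time $\poly(n)$, even when the MDP is deterministic.
\end{theorem}

The theorem comes from a reduction that keeps the number of states close to the number of assignments.

\begin{proposition}\label{prop:reduction}
Fix $k\ge3$. From a $k$-CNF formula $\varphi$ on $v$ variables, one can construct in polynomial time a deterministic $(k+1)$-local factored MDP $M_\varphi$ and an accuracy $\varepsilon$, with $v+1$ state variables, $O(v^22^v)$ states and size $\poly(v)$. If $\varphi$ has exactly one solution, then the promise of \fplan{(k+1)} holds, and $240v$ calls to an $\varepsilon$-good planner reveal the solution with probability at least $1/5$.
\end{proposition}

We combine it with the following known results.

\begin{theorem}[\citealp{valiant86,calabro08,ipz01}]\label{thm:sat}
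For randomized algorithms with bounded error:
\begin{enumerate}[label=(\roman*),nosep]
\item Unless \textup{NP=RP}, \usat{3} cannot be solved in polynomial time.
\item Under rETH, there are $c,C>0$ such that \usat{3} with at most $Cv$ clauses cannot be solved in time $2^{cv}$.
\item Under rSETH, for every $\eta>0$ there is a $k$ such that \usat{k} cannot be solved in time $2^{(1-\eta)v}$.
\end{enumerate}
\end{theorem}

The bound on clauses in (ii) comes from the sparsification lemma. For any $\eta>0$, it writes a formula as a disjunction of $2^{\eta v}$ formulas with $O_\eta(v)$ clauses on the same variables. Each of these has at most one solution if the original does.

\begin{theorem}\label{thm:tight}
Under rETH, there is $c>0$ such that no planner solves \fplan{4} in time $|\Scal|^{c}\poly(n)$. Under rSETH, for every $\eta>0$ there is a $k$ such that no planner solves \fplan{k} in time $|\Scal|^{1-\eta}\poly(n)$. Both statements hold for deterministic MDPs.
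\end{theorem}

Tabular value iteration solves deterministic instances in time $|\Scal|\poly(n)$ and ignores the promise. In the worst case, therefore, a perfect basis does not improve the exponent.

\subsubsection{Exponential Lower Bound with 2 actions and a constant gap}
The MDP $M_\varphi$ has $v+1$ actions, and its accuracy $\varepsilon$ is inverse polynomial. If the model is given by circuits, both can be made constant, and so can the gap.

\begin{center}
\begin{tabular}{@{}p{0.1\linewidth}p{0.78\linewidth}@{}}
\toprule
\multicolumn{2}{@{}l}{\textbf{Complexity problem}\quad \gplan}\\[3pt]
\textit{Input:} & a deterministic MDP with two actions, with circuits that compute $P$, $R$ and $d$-dimensional features $\psi$ exactly.\\
\textit{Promise:} & $V^*$ and $Q^*$ are linear in $\psi$, and the MDP has gap $1/8$.\\
\textit{Goal:} & act as a $(1/8)$-good planner.\\
\bottomrule
\end{tabular}
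\end{center}

\begin{theorem}\label{thm:two}
Unless \textup{NP=RP}, no planner solves \gplan{} in time $\poly(n)$. Under rETH, there is $c>0$ such that none solves it in time $2^{c(H+\sqrt d)}\poly(n)$.
\end{theorem}

Trying all action sequences of length $\lceil 3H\rceil$ gives a $(1/8)$-good planner, since $\gamma^{3H}\le e^{-3}$. So the dependence on $H$ is optimal up to the constant in the exponent.

\subsubsection{An Unconditional Lower Bound}
Suppose instead that the planner knows the states and features, and can query $P(s,a)$ and $R(s,a)$ exactly at any pair $(s,a)$.

\begin{theorem}\label{thm:query}
For every large $v$ there is a family of deterministic MDPs on a common state space, with $v$ actions, $H\le40v$ and gap $1/8$, in which $V^*$ is linear in a common feature map of dimension $d\le v^2$. Any planner that is $(1/8)$-good on the whole family needs $\Omega(2^v/v)=\Omega(|\Scal|/\log^3|\Scal|)$ expected queries per call. The same holds with $Q^*$ in place of $V^*$.
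\end{theorem}

The discounted lower bound of \citet{weisz21} uses exponentially many actions and noisy rewards. \citet{weisz22} obtained polynomially many actions for a finite horizon, again with noise, and noted as a limitation that their construction does not immediately extend to discounting. Theorem~\ref{thm:query} gives this extension and removes the noise. Our results have three further consequences.

\begin{itemize}
\item \emph{Width and constraint sampling.} The instances of Proposition~\ref{prop:reduction} have $v+1$ variables, and hence induced width at most $v$. Under rETH, the exponential dependence on width in \citet{guestrin03} is therefore necessary even for a perfect basis. Likewise, unless NP=RP, no polynomial time rule for choosing constraints makes the approximate linear program yield a good policy whenever the basis is perfect.

\item \emph{Discounting is harder than a finite horizon.} With a finite horizon and linear $Q^*$, polynomially many queries suffice if the system is deterministic \citep{wen13}, or if there is a gap and states can be revisited \citep{du20,li21}. Under discounting, both assumptions together are insufficient.

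\item \emph{A gap does not make episodic learning efficient.} Reading the discount as a probability of survival shows that online learning with linear $Q^*$ and $V^*$, two actions and a constant gap is hard unless NP=RP (Appendix~\ref{app:online}).
\end{itemize}

We do not know whether \fplan{k} stays hard with a constant number of actions, and we do not claim that the $\sqrt d$ in Theorem~\ref{thm:two} is optimal.

\paragraph{Relation to earlier constructions.} Our starting point is the idea of \citet{kane22}. They make the agent walk on assignments of a formula with a unique solution $w^*$, and arrange that $V^*$ is a low-degree polynomial in the elapsed time plus the distance to $w^*$. The use of a violated clause to supply three actions, and the passage from three actions to two, are also theirs. Games played in rounds, where errors are carried into the next round, appear in \citet{weisz22} and \citet{kane23}. The latter also offers the variables to the agent one at a time. All three constructions end with a reward that depends on $w^*$. Our new step is an exact restart, after which $w^*$ is no longer needed to describe the model. Random termination as a way to preserve a gap, used in Appendix~\ref{app:online}, is due to \citet{wang21}.

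\paragraph{Remainder of this paper.} Section~\ref{sec:factored} gives the construction and proves Theorems~\ref{thm:main} and~\ref{thm:tight}. Sections~\ref{sec:two} and~\ref{sec:query} adapt it to prove Theorems~\ref{thm:two} and~\ref{thm:query}.

\section{Lower Bound for Factored MDPs}\label{sec:factored}
We first describe the idea. Suppose the agent must flip one variable per step, and is paid $g(t)$ if it reaches $w^*$ at time $t$, where $g$ is a decreasing polynomial. Its value at assignment $w$ is then $g(t+\dist(w,w^*))$, where $\dist$ is Hamming distance. To keep this formula exact when time runs out at $t=L$, we owe the agent $g(L+\dist(w,w^*))$. \citet{kane22} pay this amount as a tiny random reward. We cannot, because a table of such rewards reveals $w^*$.

Instead we let the agent report the distance itself. It may rewrite $w$, one variable at a time, at a price of $g(L)-g(L+\ell)$ for changing $\ell$ variables. The game then restarts from the new assignment, discounted by a factor $\kappa$ with $\kappa g(0)=g(L)$. An agent that rewrites $w$ into $w^*$ obtains exactly what it was owed.

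It remains to make this behavior optimal, even after earlier mistakes. Leaving an error in place saves the slope of $g$ beyond $L$, and costs $\kappa$ times the slope of $g$ near $0$. For a convex quadratic the first slope is much smaller than the second, so we can afford $\kappa<1$. The game then runs forever, and no terminal reward is needed.

\subsection{From CNF formulas to factored MDPs}\label{sub:construction}
Let $\varphi$ have $v\ge2$ variables and $m\ge1$ distinct clauses. Set
\[
\beta=1-\frac1{40v},\qquad \gamma=\beta^2,\qquad \kappa=\gamma^{5v},\qquad G=\frac{40v}{1-\kappa},\qquad g(x)=G-14x+\frac{x^2}{v}.
\]
Bernoulli's inequality gives $\kappa\ge3/4$, and also $\kappa\le e^{-1/4}<4/5$. Hence $160v\le G\le200v$. Since $1-\gamma=(1-\beta)(1+\beta)$, we have $20v\le H\le40v$. The function $g$ is positive, as its minimum is $G-49v$. We chose $G$ so that
\begin{equation}\label{eq:restart}
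g(4v)=G-40v=\kappa g(0).
\end{equation}
Write $\delta(x)=g(x)-g(x+1)=14-(2x+1)/v$. Then
\begin{equation}\label{eq:slopes}
\delta(x)>12\ \text{ for }x\le v-1,\qquad \delta(x)<6\ \text{ for }x\ge4v,\qquad \delta(x)\ge3\ \text{ for }x\le5v.
\end{equation}
We first define \emph{raw} rewards, which may be negative, and rescale them to $[0,1]$ at the end.

\paragraph{States.} A state consists of an assignment $w\in\{-1,1\}^v$ and one control variable with $O(v^2)$ values. There are three kinds of states.
\begin{itemize}[nosep]
\item \emph{Search states} $(t,w)$, with clock $0\le t<4v$.
\item \emph{Rewrite states} $(j,\ell,w)$, with $0\le\ell\le j<v$ and clock $t=4v+j$. Here $j$ variables have been offered, and $\ell$ of them were flipped.
\item \emph{Stopped states} $(\bot,w)$, which are absorbing and have raw reward $0$.
\end{itemize}
The start state $s_0$ is the search state with clock $0$ and the all-ones assignment.

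\paragraph{Transitions.} The actions are $0,1,\dots,v$. At a search state, action $i\ge1$ flips $w_i$ and advances the clock, and action $0$ \emph{stops} by moving to $(\bot,w)$. At a rewrite state, action $0$ \emph{keeps} $w_{j+1}$ and moves to $(j+1,\ell,w)$. Every other action \emph{flips} $w_{j+1}$ and increases both $j$ and $\ell$ by one. The two phases are joined into a cycle of length $5v$: we read $(4v,w)$ as the rewrite state $(0,0,w)$, and $(v,\ell,w)$ as the search state $(0,w)$.

\paragraph{Rewards.} Let $p(w)$ be the number of clauses that $w$ violates. At clock $t$, the raw rewards are
\[
\gamma^{-t}g(t)\,(1-p(w))\quad\text{for stopping},\qquad\quad -\gamma^{-t}\delta(4v+\ell)\quad\text{for a flip at a rewrite state},
\]
and $0$ otherwise.

This defines $M_\varphi$ from $\varphi$ alone. For each action, the next control value depends only on the current one, and the next $w_i$ depends only on $w_i$ and the control. The reward is a table indexed by the control, plus one table per clause indexed by the control and that clause's variables. So $M_\varphi$ is $(k+1)$-local. All entries are rationals with $\poly(v)$ bits.

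\paragraph{The Optimal Value Function.} Fix $w^*\in\{-1,1\}^v$, and call variable $i$ \emph{wrong} in $w$ if $w_i\ne w_i^*$. At a rewrite state, let $e$ be the number of wrong variables among $1,\dots,j$, and $f$ the number among $j+1,\dots,v$. Define
\begin{align}
U(t,w)&=g\bigl(t+\dist(w,w^*)\bigr),\label{eq:usearch}\\
U(j,\ell,w)&=g(4v+\ell+f)-g(4v+\ell)+\kappa g(e).\label{eq:urewrite}
\end{align}
Our candidate for $V^*$ is $F(s)=\gamma^{-t}U(s)$, where $t$ is the clock of $s$, and $F=0$ at stopped states. The \emph{loss} of action $a$ at state $s$ is $F(s)-R(s,a)-\gamma F(P(s,a))$. The next proposition does not involve $\varphi$, and we will reuse it in later sections.

\begin{proposition}\label{prop:loss}
For every $w^*$:
\begin{enumerate}[label=(\roman*),nosep]
\item At a search state, flipping a wrong variable has loss $0$. Flipping a correct variable has loss $\gamma^{-t}(g(x)-g(x+2))\ge6$, where $x=t+\dist(w,w^*)$.
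\item At a rewrite state, the move that leaves variable $j+1$ correct has loss $0$. The other move has loss at least $3$.
\end{enumerate}
\end{proposition}
\begin{proof}
We first check the two places where the phases meet. At $(0,0,w)$ we have $e=0$ and $f=\dist(w,w^*)$. By \eqref{eq:restart}, formula \eqref{eq:urewrite} then equals $g(4v+\dist(w,w^*))$, which is formula \eqref{eq:usearch} at $t=4v$. At $j=v$ we have $f=0$, so formula \eqref{eq:urewrite} equals $\kappa g(\dist(w,w^*))$. Multiplying by $\gamma^{-5v}=1/\kappa$ gives $F(0,w)$. Thus we may use \eqref{eq:usearch} up to $t=4v$ and \eqref{eq:urewrite} up to $j=v$. With this convention, a move from $s$ to $s'$ at clock $t$ has loss
\[
\gamma^{-t}\bigl[U(s)-\gamma^tR(s,a)-U(s')\bigr].
\]

For (i), flipping a wrong variable leaves $x$ unchanged. Flipping a correct one increases $x$ by $2$. Since $x+1\le5v$, \eqref{eq:slopes} gives $\delta(x)+\delta(x+1)\ge6$.

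For (ii), put $z=4v+\ell+f$. The price $\delta(4v+\ell)$ of a flip cancels the change in the middle term of \eqref{eq:urewrite}. The bracket above is therefore the decrease in $g(z)+\kappa g(e)$. There are four cases.
\begin{center}
\begin{tabular}{llll}
\toprule
variable $j+1$ & move & new $(z,e)$ & $\gamma^t\cdot{}$loss\\
\midrule
wrong & flip & $(z,e)$ & $0$\\
wrong & keep & $(z-1,e+1)$ & $\kappa\delta(e)-\delta(z-1)$\\
correct & keep & $(z,e)$ & $0$\\
correct & flip & $(z+1,e+1)$ & $\kappa\delta(e)+\delta(z)$\\
\bottomrule
\end{tabular}
\end{center}
As $e\le j\le v-1$, we have $\kappa\delta(e)>9$. In the second row $f\ge1$, so $z-1\ge4v$ and $\delta(z-1)<6$. In the last row $\ell+f\le v$, so $z\le5v$ and $\delta(z)>0$.
\end{proof}

\begin{proposition}\label{prop:value}
Suppose $w^*$ is the only solution of $\varphi$. Then, with raw rewards,
\begin{enumerate}[label=(\roman*),nosep]
\item $V^*=F$ on all states of $M_\varphi$;
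\item $F$ is a sum of functions of three state variables;
\item $F(s_0)\ge147v$, and $F(s)\le270v$ for all $s$.
\end{enumerate}
\end{proposition}
\begin{proof}
For (i), it is enough to show that all losses are nonnegative and that every state has an action of loss $0$, since then $F$ solves the Bellman equations. This is clear at stopped states, and Proposition~\ref{prop:loss} gives it at rewrite states. At a search state, flips have nonnegative loss. If $w=w^*$, stopping earns $\gamma^{-t}g(t)=F(s)$ and has loss $0$. If $w\ne w^*$, some flip has loss $0$. In this case uniqueness gives $p(w)\ge1$, so stopping earns at most $0<F(s)$.

For (ii), fix the control value. Each of $\dist(w,w^*)$, $e$ and $f$ is a sum of terms $(1-w_iw_i^*)/2$, and $g$ is quadratic. So $F$ is a polynomial of degree at most two in $w$. It is therefore a sum of functions that each read the control and two variables $w_i,w_{i'}$.

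For (iii), $g$ decreases on $[0,5v]$, so $F(s_0)\ge g(v)=G-13v\ge147v$. For the same reason $U\le G$ everywhere. As $\gamma^{-t}\le1/\kappa\le4/3$, we get $F\le4G/3\le270v$.
\end{proof}

\subsection{From planners to SAT algorithms}
\paragraph{Algorithm.} Given $\varphi$, construct the MDP and run the planner from $s_0$ for $240v$ steps, aborting if a call exceeds its time bound. Answer YES if some visited assignment satisfies $\varphi$, and NO otherwise.

\paragraph{Correctness.} On an unsatisfiable formula the answer is always NO, whether or not the MDP satisfies the promise. For satisfiable formulas we use the following proposition, stated so that it also applies in later sections.

\begin{proposition}\label{prop:reach}
Consider a deterministic MDP with real rewards and effective horizon at most $40v$, in which rewards are nonpositive outside a set of goal states. Suppose $V^*(s_0)\ge140v$ and $V^*\le270v$ everywhere. Then any policy with $V^\pi(s_0)\ge V^*(s_0)-110v$ visits a goal state within $240v$ steps with probability at least $1/5$. The policy may be randomized and may depend on the history.
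\end{proposition}
\begin{proof}
Let $\rho$ be this probability. Since the MDP is deterministic, every trajectory has return at most $V^*(s_0)$. A trajectory that avoids the goal states for $240v$ steps has return at most $e^{-6}\cdot270v<v$. Hence
\[
V^*(s_0)-110v\le\rho V^*(s_0)+v,
\]
and so $\rho\ge1-111/140>1/5$.
\end{proof}

\subsection{Setting of Parameters}
\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
All raw rewards have absolute value at most $B=300vm$. Replace each raw reward $r$ by $(r+B)/(2B)\in[0,1]$. This applies the same increasing affine map to the value of every policy, so the promise holds by Proposition~\ref{prop:value}. Set $\varepsilon=1/(240vm)$. For fixed $k$ we have $m=\poly(v)$, so the size is $\poly(v)$.

In raw units, an $\varepsilon$-good planner falls short of the optimum by at most $2B\varepsilon H\le100v$. Raw rewards are positive only at search states with assignment $w^*$. Take these as the goal states and apply Proposition~\ref{prop:reach}.
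\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:tight}]
Repeating the algorithm above a constant number of times solves \usat{k} with bounded error, using $O(v)$ calls to the planner. A planner with time $\poly(n)$ thus gives a polynomial time algorithm, and Theorem~\ref{thm:sat}(i) proves Theorem~\ref{thm:main}. Since $|\Scal|=O(v^22^v)$, a planner with time $|\Scal|^\alpha\poly(n)$ gives an algorithm with time $2^{\alpha v}\poly(v)$. For $k=3$ and a small constant $\alpha$, this contradicts Theorem~\ref{thm:sat}(ii). For $\alpha=1-\eta$, it contradicts Theorem~\ref{thm:sat}(iii) applied with $\eta/2$.
\end{proof}

\section{Lower Bound for MDPs with 2 actions}\label{sec:two}
A circuit can evaluate all of $\varphi$ in one transition. We use this to remove the stop action and to offer only three flips. Let $\varphi$ be a $3$-CNF formula, with literals repeated if necessary so that each clause has exactly three. The construction depends only on $\varphi$. In the analysis we assume that $w^*$ is its only solution.

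\paragraph{Three actions.} The MDP $M^3_\varphi$ has the search and rewrite states of Section~\ref{sub:construction}, discount $\gamma$, and actions $1,2,3$.
\begin{itemize}[nosep]
\item At a rewrite state, action $1$ keeps and actions $2,3$ flip, with the same raw rewards as before.
\item At a search state where $w$ violates $\varphi$, action $a$ flips the variable in position $a$ of the first violated clause and advances the clock, with raw reward $0$.
\item A search state where $w$ satisfies $\varphi$ is absorbing, with raw reward $(1-\gamma)\gamma^{-t}g(t)$ per step.
\end{itemize}
Every action at an absorbing state has loss $0$. A violated clause contains a wrong variable, because $w^*$ satisfies it. Proposition~\ref{prop:loss} therefore shows that $F$ is again the optimal value function. Write $Q$ for the optimal action-value function of $M^3_\varphi$. By the same proposition, $Q(s,\cdot)$ takes at most two values at each state, and distinct values differ by at least $3$.

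All raw rewards lie in $[-8,14]$. Indeed, a flip costs less than $(4/3)\cdot6$, and an absorbing state pays $F(s)/H\le270v/(20v)$.

\paragraph{Two actions.} The MDP $M^2_\varphi$ has discount $\beta$, so its effective horizon is $40v$. It simulates each step of $M^3_\varphi$ by two steps. At a state $s$ of $M^3_\varphi$, the agent picks $J=\{1\}$ or $J=\{2,3\}$ and moves to a new state $(s,J)$ with raw reward $0$. There it picks $a\in J$, receives $R(s,a)$ and moves to $P(s,a)$. When $J=\{1\}$, both actions select $a=1$.

\begin{proposition}\label{prop:two}
After each raw reward $r$ is replaced by $(r+8)/22$, the MDP $M^2_\varphi$ satisfies the promise of \gplan{}, with $d=O(v^2+vm)$ features computable from $\varphi$ in polynomial time.
\end{proposition}
\begin{proof}
Since $\beta^2=\gamma$, the raw Bellman equations of $M^2_\varphi$ are solved by
\begin{equation}\label{eq:two}
V^*(s)=\beta F(s),\qquad V^*(s,J)=\max_{a\in J}Q(s,a).
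\end{equation}
The raw gap is thus at least $3\beta$. After rescaling it is at least $3\beta/22>1/8$.

For linearity, we regard the values in \eqref{eq:two} as multilinear polynomials in $w^*$. By \eqref{eq:usearch} and \eqref{eq:urewrite}, $F(s)$ has degree at most two, and its coefficients can be computed from $s$. If $s$ is a rewrite state or is absorbing, then all actions in $J$ have the same effect. In that case $V^*(s,J)=R(s,a)+\gamma F(P(s,a))$ for any $a\in J$, which also has degree at most two.

Otherwise, let $I$ be the set of at most two variables that the actions in $J$ flip. Proposition~\ref{prop:loss}(i) gives
\[
V^*(s,J)=F(s)-\gamma^{-t}\bigl(g(x)-g(x+2)\bigr)\prod_{i\in I}\frac{1+w_iw_i^*}{2},\qquad x=t+\dist(w,w^*).
\]
The factor $g(x)-g(x+2)$ is affine in $w^*$. So the degree is at most three, and every cubic monomial contains the last two variables of some clause. There are at most $vm$ such monomials.

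Let $\theta$ list the values at $w^*$ of these cubic monomials and of all monomials of degree at most two. Let $\psi$ list the corresponding coefficients, which can be computed without $w^*$. Since $\theta$ includes the constant monomial, rescaling preserves linearity. Finally, $Q^*$ is a known reward plus $\beta$ times $V^*$ at a known next state, so it is linear as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Circuits for the transitions, rewards and features of $M^2_\varphi$ can be built in polynomial time. Strings that encode no state are made absorbing, with final reward $0$ and zero features.

We apply Proposition~\ref{prop:reach} in raw units. The goal states are the states $s$ and $(s,J)$ for which $s$ is absorbing in $M^3_\varphi$. By \eqref{eq:two} and Proposition~\ref{prop:value}(iii), we have $V^*(s_0)\ge147\beta v\ge140v$ and $V^*\le270v$. A $(1/8)$-good planner falls short by at most $22\cdot40v/8=110v$. So it visits $w^*$ within $240v$ steps with probability at least $1/5$, and $O(v)$ calls solve \usat{3}.

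The first claim follows from Theorem~\ref{thm:sat}(i). For formulas with $m\le Cv$ we have $H+\sqrt d=O(v)$, so the second follows from Theorem~\ref{thm:sat}(ii).
\end{proof}

\section{Lower Bound on the Number of Queries}\label{sec:query}
We now drop the formula and index the MDPs by $w^*$ itself, which ranges over the $2^v-1$ assignments other than the initial one.

\paragraph{The reference MDP.} The MDP $M_0$ has the search and rewrite states of Section~\ref{sub:construction}, discount $\gamma$, and actions $1,\dots,v$. At a search state, action $i$ flips $w_i$. At a rewrite state, action $1$ keeps and the others flip. Raw rewards for these moves are as before, and there is no stop action. We also add absorbing states $\top_t$ for $0\le t<4v$, with raw reward $(1-\gamma)\gamma^{-t}g(t)$ per step. They are unreachable in $M_0$. We set $F(\top_t)=\gamma^{-t}g(t)$, and write $P_0$ and $R_0$ for the transitions and rewards of $M_0$.

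\paragraph{Linear $V^*$.} Modify $M_0$ by making each search state $(t,w^*)$ absorbing, with the same reward as $\top_t$. Proposition~\ref{prop:loss} gives $V^*=F$ and a raw gap of at least $3$. At each state, $F$ is a polynomial of degree at most two in $w^*$ with fixed coefficients. These coefficients are the common features, and there are $1+v+\binom v2\le v^2$ of them.

\paragraph{Linear $Q^*$.} Modify $M_0$ instead by redirecting to $\top_t$ every transition that enters $(t,w^*)$. No transition now enters these search states, and $F(\top_t)=F(t,w^*)$. So Proposition~\ref{prop:loss} gives $V^*=F$ at all other states. It follows that
\[
Q^*(s,a)=R_0(s,a)+\gamma F(P_0(s,a))\qquad\text{for all }s,a.
\]
This is again a polynomial of degree at most two in $w^*$ with fixed coefficients. All actions tie at $(t,w^*)$, so the raw gap is still at least $3$.

\begin{proof}[Proof of Theorem~\ref{thm:query}]
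Take either family and rescale the rewards by $r\mapsto(r+8)/22$, which gives gap $1/8$. Let $N=240v$, and take the absorbing states as goal states. By Proposition~\ref{prop:reach}, a $(1/8)$-good planner reaches one within $N$ steps with probability at least $1/5$. Suppose it makes at most $q$ expected queries per call. By Markov's inequality, with probability at least $1/10$ it reaches a goal state within $N$ steps and uses at most $10Nq$ queries. This holds for every $w^*$.

Now draw $w^*$ uniformly. Run the planner with the same coins on $M_0$, and halt after $N$ steps or when it would exceed $10Nq$ queries. Each query and each step touches at most two assignments, those of its state and of the successor. The touched assignments are independent of $w^*$. If $w^*$ is not among them, the true run agrees with this run until the halt and reaches no goal state. Therefore
\[
\frac1{10}\le\frac{2(10Nq+N)}{2^v-1},
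\]
which gives $q=\Omega(2^v/v)$. Finally, $|\Scal|=\Theta(v^22^v)$.
\end{proof}

\appendix
\section{Factored Planning with a Finite Horizon}\label{app:finite}
The following simple interpolation argument shows that Theorem~\ref{thm:main} depends on the horizon being infinite. It needs no bound on the width, and it allows stochastic transitions.

\begin{proposition}
Consider a factored MDP with rational tables and an undiscounted finite horizon $T$. Suppose that the optimal value function $V^*_\tau$ of every stage is a sum of functions of at most three variables. Then all the $V^*_\tau$ can be computed exactly in time polynomial in $T$ and the input length.
\end{proposition}
\begin{proof}
For a state $s$ and a set $I$ of variables, let $s^I$ agree with $s$ on $I$ and with $s_0$ elsewhere. By M\"obius inversion, every $u\colon\Scal\to\R$ satisfies
\[
u(s)=\sum_Ju_J(s),\qquad\text{where}\quad u_J(s)=\sum_{I\subseteq J}(-1)^{|J\setminus I|}u(s^I).
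\]
Here $u_J$ depends only on the variables in $J$. If $u$ does not depend on some variable in $J$, the terms of $u_J$ cancel in pairs. By linearity, $u_J=0$ for $|J|>3$ whenever $u$ is a sum of functions of three variables. Tables for such a $u$ can thus be computed from its values at the polynomially many states that differ from $s_0$ in at most three variables.

We work backwards from $V_T^*=0$. Given tables for $V^*_{\tau+1}$, the conditional independence of the next-state variables lets us compute any $Q^*_\tau(s,a)$, and hence any $V^*_\tau(s)$, in polynomial time. Interpolation then gives tables for $V^*_\tau$.

It remains to bound the bit lengths. Let $D$ be the product of the denominators in the input, and let $b$ be the number of state variables. Every $V^*_\tau(s)$ lies in $[0,T]$ and is an integer multiple of $D^{-(bT+1)}$. Every table entry is a signed sum of at most eight such values.
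\end{proof}

\section{Episodic Learning with a Constant Gap}\label{app:online}
Here the horizon is finite and the model is unknown. The learner can evaluate the features and can run episodes from the start state. It outputs a policy that can be evaluated in polynomial time.

\begin{corollary}
Consider finite-horizon MDPs with two actions, stochastic transitions, rewards in $[0,1]$, gap $1/8$, and linear $Q^*$ and $V^*$. Unless \textup{NP=RP}, no learner running in time polynomial in $d$ and the horizon finds, with probability $9/10$, a policy whose value is within $1$ of optimal.
\end{corollary}
\begin{proof}
Let $\varphi$ have a unique solution $w^*$, and let $V$ be the optimal value function of the rescaled MDP $M^2_\varphi$. Thus $0\le V\le H=40v$. We define an undiscounted MDP as follows. For $T=40v^2$ steps it follows $M^2_\varphi$, except that after each reward the episode ends with probability $1-\beta$. An episode that survives to step $T$, at state $s$, enters a \emph{tail} of $H$ steps in which every action pays $V(s)/H$.

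By backward induction, the optimal values before the tail are those of $M^2_\varphi$. In the tail they are known multiples of $V(s)$, and all actions tie. So linearity and the gap follow from Proposition~\ref{prop:two}.

Everything except the tail rewards can be simulated from $\varphi$. An episode reaches the tail with probability $\beta^T\le e^{-v}$. We can therefore simulate a polynomial time learner exactly, except with probability $o(1)$.

Suppose the learner returns a policy within $1$ of optimal. Play it in $M^2_\varphi$ for $T$ steps, and act arbitrarily afterwards. The discounted value of this play is at least $V(s_0)-1-He^{-v}$, which exceeds $V(s_0)-H/8$ for large $v$. As in the proof of Theorem~\ref{thm:two}, it then visits $w^*$ within $240v$ steps with probability at least $1/5$. This solves \usat{3} in randomized polynomial time, and Theorem~\ref{thm:sat}(i) completes the proof.
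\end{proof}

\end{document}
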